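\documentclass[11pt]{article}

\usepackage[letterpaper,margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}:}

\begin{document}

\title{What Can Be Sampled in Logarithmic Time:\\ Universality of Local Glauber Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{local Glauber dynamics} of Fischer and Ghaffari samples proper colorings in $O(\log n)$ distributed rounds under Dobrushin's condition. Its authors asked whether their threshold is imposed by locality or by their choice of dynamics. We show that, on bounded-degree graphs, nothing is lost by this choice: if \emph{any} algorithm samples a spin system in $O(\log n)$ rounds, then so does the local Glauber dynamics.
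\medskip

More precisely, fix a permissive spin system and consider it on all graphs of maximum degree $\Delta$, with arbitrary pinnings. We prove that the following are equivalent: the existence of an $O(\log n)$-round sampler, exponential decay of two-point correlations at any rate, spectral independence, mixing of the Glauber dynamics in $O(n\log n)$ steps, and mixing of the local Glauber dynamics in $O(\log n)$ rounds. Hence slow mixing of one sequential chain yields an unconditional lower bound against all distributed algorithms, even at a critical point. Moreover, the equivalence of spatial and temporal mixing, classical for lattices, holds for the class of all bounded-degree graphs, with no relation required between the rate of decay and the growth of neighborhoods.
\end{abstract}

\section{Introduction}

Feng, Sun, and Yin \cite{FSY17} asked which locally defined distributions can be sampled locally, and showed that $\Omega(\log n)$ rounds are needed already for colorings of a path. Many sufficient conditions for reaching this round complexity have been found since. This paper gives one that is also necessary.

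\paragraph{Local Sampling}
The simplest distributed samplers are parallel versions of the \emph{Glauber dynamics}, the Markov chain that resamples one random node per step. In the \emph{local Glauber dynamics} of Fischer and Ghaffari \cite{FG18}, found independently by Feng, Hayes, and Yin \cite{FHY18}, a constant fraction of the nodes propose new values in each round, and conflicting proposals are withdrawn. This chain samples colorings with $(2+\delta)\Delta$ colors in $O(\log n)$ rounds. Fischer and Ghaffari asked whether that threshold reflects a limit of distributed computation or a weakness of their chain. We now know that fewer colors suffice \cite{CFV23}, and in the sequential setting $\Delta+2$ colors do \cite{Miz26}. The general question behind theirs remained open: can a better algorithm succeed in $O(\log n)$ rounds where the local Glauber dynamics fails? The $\LOCAL$ model leaves much room for one. It allows unbounded messages and computation, and on an expander every node learns the entire input in $O(\log n)$ rounds.

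\paragraph{Spatial and Temporal Mixing}
A fast distributed sampler forces distant nodes to be nearly independent. On lattices, such \emph{spatial mixing} is equivalent to optimal mixing of the Glauber dynamics \cite{SZ92,DSVW04}. The proofs use that balls grow subexponentially. In a general graph, a node may have about $(\Delta-1)^d$ nodes at distance $d$, and a bound such as $0.99^d$ on each correlation says nothing useful about their sum. This is the obstacle that we have to overcome.

\subsection{Our Result, and Related Work}

We consider a fixed spin system on all graphs of maximum degree at most $\Delta$, optionally with a lower bound on the girth. As in \cite{FY18}, an instance may have some nodes pinned to given spins. We assume that the system is \emph{permissive}: any $\Delta+1$ neighbors would leave a node at least one allowed spin. This covers all systems with positive interactions, such as the Ising and Potts models, as well as the hardcore model and (list) colorings with at least $\Delta+2$ colors. Formal definitions are in Section~\ref{sec:prelim}. Hidden constants may depend on the system, including $\Delta$, but not on the instance.

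\begin{theorem}\label{thm:main}
For every permissive spin system, the following are equivalent.
\begin{enumerate}[(a),noitemsep]
\item For some fixed $\eps<1$, some $\LOCAL$ algorithm samples from every $n$-node instance within total variation distance $\eps$ in $O(\log n)$ rounds.
\item There are $C,\eta>0$ such that any two nodes $u,v$ of any $n$-node instance have correlation at most $Cn^Ce^{-\eta\dist(u,v)}$.
\item The system is spectrally independent.
\item The Glauber dynamics has mixing time $\tau_{\rm mix}(\eps)=O(n\log\frac n\eps)$ on all instances.
\item For every fixed marking probability $0<\gamma<1$, the local Glauber dynamics has mixing time $\tau_{\rm mix}(\eps)=O(\log\frac n\eps)$ on all instances.
\end{enumerate}
If these statements fail, then for every fixed $\eps<1$, sampling within distance $\eps$ takes $\omega(\log n)$ rounds.
\end{theorem}

The local Glauber dynamics uses constant-size messages and no identifiers, whereas the algorithm in (a) may even use shared randomness or quantum communication. The main new implication, from (b) to (c), follows from the next theorem.

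\begin{theorem}\label{thm:long}
Suppose that a permissive spin system is not spectrally independent. Then for every $\eta>0$ there is a $C$ such that, for every $d\geq1$, some instance with at most $Cd$ nodes has two nodes at distance at least $d$ whose correlation is at least $e^{-\eta d}/C$.
\end{theorem}

The closest earlier work is by Feng and Yin \cite{FY18}. They showed that distributed sampling and strong spatial mixing are equivalent up to polylogarithmic factors. From exponential strong spatial mixing, which implies (b), they obtain a sampler with $O(\log^3n)$ rounds and unrestricted messages and computation. Theorem~\ref{thm:main} gives $O(\log n)$ rounds and $O(n\log n)$ total work. General ways to run a given single-site chain in a distributed manner are known \cite{FHY21,LY22}. They lead from (d) to (a), and our result supplies the converse.

Spectral independence was introduced by Anari, Liu, and Oveis Gharan \cite{ALO20}. The equivalence of (c) and (d) is known \cite{CLV21,BCC22,AJK24}, and we derive (e) from the entropy factorization in \cite{BCC22}. Whether strong spatial mixing implies spectral independence was asked by \v{S}tefankovi\v{c}, as reported by Peters, Regts, and Reppekus \cite{PRR26}. They prove this implication for the hardcore model on a family of graphs when the decay holds on its self-avoiding walk trees. Theorem~\ref{thm:main} answers the question for all permissive systems on the class of graphs of maximum degree $\Delta$, and needs only the decay between pairs of nodes.

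As for lower bounds, Feng, Sun, and Yin \cite{FSY17} proved that the hardcore model needs a number of rounds linear in the diameter strictly above the uniqueness threshold. Their argument uses gadgets with two coexisting phases. Ours needs no phases. For example, exactly at the uniqueness threshold the Glauber dynamics for the hardcore and Ising models does not mix in nearly linear time \cite{CCYZ25}. By Theorem~\ref{thm:main}, these critical models need $\omega(\log n)$ rounds.

\begin{remark}
The equivalence concerns the whole class of instances. We make no such claim for an arbitrary subfamily: on expanders, for instance, (a) always holds. We also do not determine the round complexity when it exceeds $O(\log n)$.
\end{remark}

\subsection{Our Technique, and Related Approaches}

If spectral independence fails, some sum of single-site functions has a large variance. A random bipartition, as used by Bradley \cite{Bra92} for random fields, then produces two sets $L$ and $R$ at an arbitrarily large distance $D$ that carry sums with constant covariance. This does not yet contradict (b), since the sets may be huge and each pair of nodes only weakly correlated.

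We therefore glue the instance to its mirror image along $R$. The two copies of $L$ are then at distance $2D$, and we show that the covariance is roughly squared. After $j$ such steps, the distance is about $2^jD$ and the covariance about $c^{2^j}$, while the sets have not grown. As $c$ does not depend on $D$, the rate of decay can be made as small as we like. The squaring is reminiscent of reflection positivity \cite{FILS78}.

\paragraph{Our Gluing Technique}
The difficulty is that gluing at many nodes reweights the distribution by exponentially large factors, which can destroy the correlation. We avoid this by realizing the gluing as a \emph{random observation}. Take two independent samples and inspect a small fraction of the nodes in $R$. At each, either announce only that the two samples agree, or reveal both spins. With suitable probabilities, the posterior is exactly the Gibbs distribution of a glued graph with some pinned nodes. The posteriors average to the prior, which lets us compute their average covariance. Revealing random spins is a standard tool \cite{Mon08,CE22}. Here the observations also change the graph.

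To respect the degree bound, we glue only at leaves. We create these by splitting nodes, as Weitz \cite{Wei06} does, and we realize the splitting as a random observation too.

\subsection{Notation and Preliminaries}\label{sec:prelim}

\paragraph{Spin Systems}
A spin system consists of integers $q,\Delta\geq2$ and $g\geq3$, a finite set $\mathcal A$ of symmetric matrices in $[0,1]^{q\times q}$, and a finite set $\Lambda$ of probability vectors on $[q]$. It is \emph{permissive} if for all $\lambda\in\Lambda$, $A_0,\dots,A_\Delta\in\mathcal A$, and $x_0,\dots,x_\Delta\in[q]$, some $a\in[q]$ has $\lambda(a)\prod_iA_i(a,x_i)>0$.

An \emph{instance} $I$ consists of a simple, not necessarily connected graph $G=(V,E)$ of maximum degree at most $\Delta$ and girth at least $g$, labels $A_{uv}\in\mathcal A$ and $\lambda_v\in\Lambda$, and a valid assignment $\tau$ of spins to a set of \emph{pinned} nodes. A partial assignment is \emph{valid} if all node and edge weights that it determines are positive. The other nodes are \emph{free}. The Gibbs distribution on the extensions $\sigma\in[q]^V$ of $\tau$ is
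\[
\mu_I(\sigma)\propto\prod_{v\in V}\lambda_v(\sigma_v)\prod_{uv\in E}A_{uv}(\sigma_u,\sigma_v).
\]
By permissiveness, every valid partial assignment extends greedily to all of $V$. Conditioning $\mu_I$ on the spins of any set of nodes, possibly empty, gives another instance, which we call a \emph{conditioning} of $I$. We write $N(v)$ for the neighborhood of $v$ and $N(U)=\bigcup_{v\in U}N(v)$. The \emph{correlation} of two nodes is
\[
\cor_I(u,v)=\max_{a,b}\,\bigl|\mu_I(\sigma_u=a,\sigma_v=b)-\mu_I(\sigma_u=a)\,\mu_I(\sigma_v=b)\bigr|.
\]
Let $\beta$ be the minimum of $1/2$ and all positive entries in $\mathcal A$ and $\Lambda$, and let $p=\beta^{\Delta(\Delta+1)^2}$.

\begin{lemma}\label{lem:energy}
If $z$ assigns spins to a set $T$ of at most $\Delta$ free nodes and $\tau\cup z$ is valid, then $\mu_I(\sigma_T=z)\geq p$.
\end{lemma}
\begin{proof}
Let $T^+$ consist of $T$ and its free neighbors, and condition on the spins outside $T^+$. Together with $z$ they form a valid assignment, which extends to $T^+$. The conditional probability of this extension is a product of at most $(\Delta+1)|T^+|\leq\Delta(\Delta+1)^2$ positive weights, divided by a normalizing constant that is at most $1$.
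\end{proof}

\paragraph{Model}
In the $\LOCAL$ model, the graph $G$ is the communication network. Nodes have identifiers and know $n$, their own labels, and their pinned spin, if any. They exchange messages with their neighbors in synchronous rounds and then output one spin each. Our lower bounds use only the following \emph{non-signaling} property of a $T$-round algorithm: changing the pinning does not affect the joint distribution of the outputs at distance more than $T$ from all changes. This property also holds with shared randomness and with quantum resources \cite{GKM09}.

\paragraph{Mixing Time}
The mixing time $\tau_{\rm mix}(\eps)$ of a chain is the number of steps after which its distribution is within total variation distance $\eps$ of $\mu_I$, for every start in the support of $\mu_I$. For a set $B$ of nodes, $H_B$ denotes the transition matrix that resamples $\sigma_B$ from $\mu_I$ given all other spins. The Glauber dynamics applies $H_{\{v\}}$ for a uniformly random node $v$.

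\paragraph{Spectral Independence}
For $U\subseteq V$, let $\kappa_I(U)$ be the smallest $\kappa\geq1$ such that
\[
\Var_I\Bigl(\sum_{v\in U}\varphi_v(\sigma_v)\Bigr)\leq\kappa\sum_{v\in U}\Var_I\varphi_v(\sigma_v)\qquad\text{for all }\varphi_v\colon[q]\to\mathbb R.
\]
The triangle and Cauchy--Schwarz inequalities show that $\kappa_I$ is \emph{subadditive}: $\kappa_I(U\cup U')\leq\kappa_I(U)+\kappa_I(U')$. The system is \emph{spectrally independent} if $\kappa_I(V)$ is bounded over all instances. This is the usual notion, as $\kappa_I(V)-1$ is the largest eigenvalue of the influence matrix in \cite{BCC22}. We use the following theorem of Blanca et al., written in terms of the relative entropy $\KL$.

\begin{lemma}[Block Factorization {\cite[Theorem 1.7]{BCC22}}]\label{lem:block}
Suppose that in every conditioning $I'$ of $I$, the support is connected under single-site changes, every possible spin of a node has probability at least $p$, and $\kappa_{I'}(V)\leq K$. Then there is a $C=C(p,K,\Delta)$ with the following property. If a random set $B$ contains each free node with probability at least $\delta$, then every distribution $\pi$ on the support of $\mu_I$ satisfies
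\[
\E_B\KL(\pi H_B\,\|\,\mu_I)\leq(1-\delta/C)\KL(\pi\,\|\,\mu_I).
\]
\end{lemma}

\paragraph{Influence}
The \emph{influence} of a node $v$ on a real function $f$ of the spins is $\Var_I\E_I[f\mid\sigma_v]$. We write $J_I(f,U)$ for the sum of the influences of the nodes in $U$. By Cauchy--Schwarz, all functions $\psi_v\colon[q]\to\mathbb R$ satisfy
\begin{equation}\label{eq:cs}
\Cov_I\Bigl(f,\sum_{v\in U}\psi_v(\sigma_v)\Bigr)^2\leq J_I(f,U)\sum_{v\in U}\|\psi_v\|_\infty^2 .
\end{equation}
Let $f_v(a)=\E_I[f\mid\sigma_v=a]-\E_If$, with $f_v(a)=0$ if $v$ cannot take spin $a$, and let $F_U=\sum_{v\in U}f_v(\sigma_v)$. Then
\begin{equation}\label{eq:lin}
\Cov_I(f,F_U)=J_I(f,U),\qquad \Var_IF_U\leq\kappa_I(U)J_I(f,U),\qquad \sum_{v\in U}\|f_v\|_\infty^2\leq\frac{J_I(f,U)}{p},
\end{equation}
where the last bound uses Lemma~\ref{lem:energy}. The first two imply
\begin{equation}\label{eq:bessel}
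J_I(f,U)\leq\kappa_I(U)\Var_If .
\end{equation}
A \emph{$t$-random subset} of $U$ contains each node of $U$ independently with probability $t$, independently of the spins. For a random variable $Z$, we write $\|Z\|=(\E Z^2)^{1/2}$.

\begin{lemma}\label{lem:reveal}
Suppose that $\E_If=0$ and that $J_{I'}(f,U)\leq J$ for every conditioning $I'$ of $I$. If $S$ is a $t$-random subset of $U$ with $t<1$, then $\|\E[f\mid S,\sigma_S]\|^2\leq\frac{t}{1-t}J$.
\end{lemma}
\begin{proof}
Let $\Phi(T)=\Var\E[f\mid\sigma_T]$, so that the quantity to be bounded is $\E\Phi(S)$. By the law of total variance, $\sum_{v\in U\setminus T}(\Phi(T\cup\{v\})-\Phi(T))$ is the average of $J_{I'}(f,U)$ over the conditionings $I'$ on $\sigma_T$. Hence
\[
\frac{d}{dt}\E\Phi(S)=\frac1{1-t}\,\E\sum_{v\in U\setminus S}\bigl(\Phi(S\cup\{v\})-\Phi(S)\bigr)\leq\frac J{1-t}.
\]
Since $\Phi(\emptyset)=0$, integrating gives the claim.
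\end{proof}

\section{Long-Range Correlations}

In this section, we prove Theorem~\ref{thm:long}. Fix a permissive system that is not spectrally independent. We use two parameters, a real $\rho\in(1,2]$ and an integer $D\geq\max\{4,g\}$, which are chosen at the end. The constants $c_1,c_2,c>0$ below depend only on the system, and \emph{not} on $\rho$ or $D$. Section~\ref{sec:desc} defines wires and two graph operations. Section~\ref{sec:prop} shows that each operation loses only a constant factor, and Section~\ref{sec:decay} iterates them.

\subsection{Description of the Construction}\label{sec:desc}

\paragraph{Sparse Sets}
Give each pair of distinct nodes $u,v$ the weight $(2\Delta)^{D-\dist(u,v)}$. The \emph{load} of a set $U$ is the maximum, over $v\in U$, of the total weight between $v$ and $U\setminus\{v\}$. A set is \emph{sparse} if its load is at most $1$. The nodes of a sparse set have pairwise distance at least $D$. Sparsity is preserved by taking subsets and by increasing distances. We use this notion, rather than pairwise distance alone, because the second bound in the next lemma does not depend on $D$.

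\begin{lemma}\label{lem:sparse}
The set $V$ can be partitioned into at most $(2\Delta)^D$ sparse sets. If $U$ is sparse, then $N(U)$ can be partitioned into at most $4\Delta^3$ sparse sets, each of size at most $|U|$.
\end{lemma}
\begin{proof}
A set of load at most $k\in\mathbb N$ splits into $k$ sparse sets, by an argument of Lov\'asz \cite{Lov66}. Take a partition into $k$ parts that minimizes the total weight inside the parts. A node with weight more than $1$ to its own part would have weight less than $1$ to another part, and moving it would improve the partition.

The load of $V$ is at most $\sum_{r\geq1}\Delta^r(2\Delta)^{D-r}=(2\Delta)^D$, which gives the first claim. For the second, number the neighbors of each node of $U$. For each $i\leq\Delta$, the set of $i$-th neighbors has size at most $|U|$. Its load is at most $(2\Delta)^2$, since distances drop by at most $2$.
\end{proof}

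\paragraph{Terminals}
Since $\kappa_I(V)$ is unbounded, Lemma~\ref{lem:sparse} and subadditivity show that some instance $I$ has a sparse set $U$ with $\kappa_I(U)>2$. Let $m$ be the smallest size of such a set, over all instances. A \emph{terminal} is a sparse set of at most $m$ nodes. Removing one node and using subadditivity, we get
\begin{equation}\label{eq:three}
\kappa_I(U)\leq3\qquad\text{for every terminal $U$ of every instance $I$.}
\end{equation}

\paragraph{Wires}
A \emph{signal} on a terminal $U$ is a function $\sum_{v\in U}\varphi_v(\sigma_v)$ with $\sum_{v\in U}\|\varphi_v\|_\infty^2\leq1$. By \eqref{eq:three}, its variance is at most $3$. A \emph{wire} $(I,L,R,\ell)$ consists of an instance $I$, two terminals $L$ and $R$, and an integer $0\leq\ell\leq\dist(L,R)$, called its \emph{length}. Its \emph{strength} $x\leq3$ is the largest covariance between a signal on $L$ and a signal on $R$. Its \emph{quality} is $x\rho^\ell$.

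\paragraph{Splitting}
To \emph{split} a free node $v$ with neighbors $u_1,\dots,u_k$, $k\geq1$, we replace it by free leaves $v_1,\dots,v_k$. The leaf $v_i$ has label $\lambda_v$ and is joined to $u_i$ by an edge with label $A_{vu_i}$. No cycle is created, so the result is an instance. Sending the leaves back to $v$ maps edges to edges, so no distance decreases.

\paragraph{Mirroring}
To \emph{mirror} an instance along a sparse set $M$ of free leaves, we take two copies of it and merge the two copies of each $v\in M$ into one node of degree $2$ with label $\lambda_v$. We use primes for the second copy. Folding one copy onto the other maps edges to edges, so distances within a copy do not decrease. Every path between the copies passes through $M$. Every new cycle passes through two nodes of $M$, and thus has length at least $2D\geq g$. The result is therefore an instance.

\subsection{Properties of the Two Operations}\label{sec:prop}

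We first move the influence of a terminal to leaves. This is possible as long as the neighbors of the terminal are not much more influential than the terminal itself.

\begin{lemma}\label{lem:split}
Let $R$ be a terminal of $I$, let $f\colon[q]^{V\setminus R}\to\mathbb R$, and let $J=J_I(f,R)$. Suppose that $J_{I'}(f,N(R))\leq16\Delta^3J$ for every conditioning $I'$ of $I$. Then, by splitting some nodes of $R$ and conditioning, one can obtain an instance $\hat I$ and a set $\hat R$, consisting of one leaf of each split node, with $J_{\hat I}(f,\hat R)\geq c_1J$.
\end{lemma}
\begin{proof}
Pinned and isolated nodes of $R$ have no influence, so we remove them from $R$. We also assume $\E_If=0$.

\emph{The observations.} Draw $\sigma\sim\mu_I$. For $v\in R$ with neighbors $u_1,\dots,u_k$, let
\[
W_v=\sum_a\lambda_v(a)\prod_{i=1}^kA_{vu_i}(a,\sigma_{u_i}),\qquad
\hat W_v=\prod_{i=1}^k\sum_a\lambda_v(a)A_{vu_i}(a,\sigma_{u_i}).
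\]
By permissiveness, both lie in $[p,1]$. Given $\sigma$, make the following choices independently for every $v\in R$.
\begin{itemize}[noitemsep]
\item For each $i\leq k$, draw a spin $\sigma_{v_i}=a$ with probability proportional to $\lambda_v(a)A_{vu_i}(a,\sigma_{u_i})$.
\item Draw a uniformly random index $i_v\in[k]$.
\item Toss a coin that says \emph{split} with probability $p\hat W_v/W_v\in[p^2,1]$.
\end{itemize}
If the coin says split, the observation $Y_v$ consists of this fact, the index $i_v$, and the spins $\sigma_{v_i}$ for $i<i_v$. In this case, we call $\hat v=v_{i_v}$ the \emph{designated leaf}. Otherwise, $Y_v=\sigma_{N(v)}$.

Fix $T\subseteq R$ and condition on $Y_T=(Y_v)_{v\in T}$. At a node $v\in T$ whose coin says split, summing out $\sigma_v$ contributes the factor $W_v$, the coin contributes $p\hat W_v/W_v$, and the leaf spins contribute $\hat W_v^{-1}\prod_i\lambda_v(\sigma_{v_i})A_{vu_i}(\sigma_{v_i},\sigma_{u_i})$. Up to the constant $p$, the product is exactly the Gibbs weight of the leaves. At the other nodes of $T$, the spins $\sigma_{N(v)}$ are fixed and the coin contributes a constant. So the posterior is the Gibbs distribution of an instance $I(Y_T)$, obtained from $I$ by splitting the announced nodes and pinning the revealed spins.

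Let $s=1/(1536\Delta^3)$ and $t=s^\Delta$, and let $S$ be a $t$-random subset of $R$. We show that $\hat I=I(Y_S)$, with $\hat R$ its set of designated leaves, works on average.

\emph{The unobserved nodes keep their influence.} The sets $N(v)$ for $v\in R$ are disjoint. We can therefore couple $S$ with an $s$-random subset $S'$ of $N(R)$ so that $N(S)\subseteq S'$. The observations $Y_S$ are generated from $\sigma_{N(S)}$ and independent randomness. Thus Jensen's inequality and Lemma~\ref{lem:reveal} give
\[
\|\E[f\mid S,Y_S]\|^2\leq\|\E[f\mid S',\sigma_{S'}]\|^2\leq2s\cdot16\Delta^3J=J/48 .
\]
Let $f_v$ and $F_{R\setminus S}$ be defined with respect to $I$. By \eqref{eq:lin} and \eqref{eq:three}, we have $\E[fF_{R\setminus S}]=(1-t)J\geq3J/4$ and $\|F_{R\setminus S}\|^2\leq3J$. Hence
\[
\E\Cov(f,F_{R\setminus S}\mid S,Y_S)=\E[fF_{R\setminus S}]-\E\bigl[\E[f\mid S,Y_S]\,F_{R\setminus S}\bigr]\geq\frac{3J}4-\sqrt{\frac J{48}\cdot3J}=\frac J2 .
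\]
We apply \eqref{eq:cs} in $I(Y_S)$ with $\psi_v=f_v$, where $\sum_v\|f_v\|_\infty^2\leq J/p$. With Jensen's inequality, this yields
\begin{equation}\label{eq:survive}
\E\,J_{I(Y_S)}(f,R\setminus S)\geq pJ/4 .
\end{equation}

\emph{One more observation passes influence to a leaf.} For $T\subseteq R$ and $v\in R\setminus T$, let $\Psi(T,v)$ be the expected influence of $v$ on $f$ in $I(Y_T)$. Let $\hat\Psi(T,v)$ be the expected influence of $\hat v$ on $f$ in $I(Y_{T\cup\{v\}})$, counted as $0$ if $v$ is not split. We claim that
\begin{equation}\label{eq:transfer}
\hat\Psi(T,v)\geq\frac{p^3}{\Delta}\Psi(T,v).
\end{equation}
Fix $Y_T$ and write $I_1=I(Y_T)$. The coin of $v$ says split with conditional probability at least $p^2$. Given this, the posterior is the instance $I_2$ obtained from $I_1$ by splitting $v$. Let $a$ be a spin that $v$ can take in $I_1$. By Lemma~\ref{lem:energy}, the event that all leaves of $v$ take spin $a$ has probability at least $p$ in $I_2$. Conditioned on this event, the other nodes are distributed as in $I_1$ given $\sigma_v=a$. Therefore, summing over these spins $a$,
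\[
\Var_{I_2}\E_{I_2}[f\mid\sigma_{v_1},\dots,\sigma_{v_k}]\geq p\sum_a\bigl(\E_{I_1}[f\mid\sigma_v=a]-\E_{I_2}f\bigr)^2\geq p\Var_{I_1}\E_{I_1}[f\mid\sigma_v].
\]
By the law of total variance, the left-hand side is the sum over $i\leq k$ of the expected influence of $v_i$ after conditioning on $\sigma_{v_1},\dots,\sigma_{v_{i-1}}$. Since $i_v$ is uniform and $k\leq\Delta$, we obtain \eqref{eq:transfer}.

Finally, $\Pr[S=T\cup\{v\}]=\frac t{1-t}\Pr[S=T]$ for $v\notin T$. Together with \eqref{eq:survive} and \eqref{eq:transfer}, this gives
\[
\E\,J_{\hat I}(f,\hat R)=\E\sum_{v\in S}\hat\Psi(S\setminus\{v\},v)=\frac t{1-t}\,\E\sum_{v\in R\setminus S}\hat\Psi(S,v)\geq\frac{tp^3}\Delta\cdot\frac{pJ}4 .
\]
Some outcome is at least as good as the average, so $c_1=tp^4/(4\Delta)$ works.
\end{proof}

We next turn the influence of leaves into a covariance between a function and its mirror image.

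\begin{lemma}\label{lem:mirror}
Let $R$ be a terminal of $I$ that consists of leaves, and let $f\colon[q]^{V\setminus R}\to\mathbb R$. By conditioning, mirroring along a subset of $R$, and conditioning again, one can obtain an instance $\tilde I$ with $\Cov_{\tilde I}(f,f')\geq c_2J_I(f,R)$, where $f'$ is $f$ evaluated on the second copy.
\end{lemma}
\begin{proof}
Replace $I$ by a conditioning that maximizes $J=J_I(f,R)$, so that no further conditioning increases this quantity. Remove the pinned nodes from $R$, and assume $\E_If=0$.

\emph{The observations.} Let $t=(\beta p/12)^2$. Draw independent $\sigma,\sigma'\sim\mu_I$ and a $t$-random subset $S$ of $R$. Independently for every $v\in S$, let $Y_v$ be the word \emph{merge} with probability
\[
\beta\cdot\frac{\mathbf 1[\sigma_v=\sigma'_v]}{\lambda_v(\sigma_v)}\leq1,
\]
and let $Y_v=(\sigma_v,\sigma'_v)$ otherwise. Let $M$ be the set of nodes that say merge. At $v\in M$, the likelihood forces the two spins to agree and cancels one of the two factors $\lambda_v$. So the posterior given $(S,Y_S)$ is the Gibbs distribution of the instance $\tilde I$ obtained by mirroring along $M$ and pinning the revealed spins.

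For random variables $Z_1,Z_2$, write $\langle Z_1,Z_2\rangle=\E\Cov(Z_1,Z_2\mid S,Y_S)$. This form is bilinear and satisfies $|\langle Z_1,Z_2\rangle|\leq\|Z_1\|\|Z_2\|$. It suffices to show that $\langle f,f'\rangle\geq c_2J$.

\emph{Reduction to a sum.} Let $h=\E[f\mid S,\sigma_S]$, and let $h'$ and $F'_S$ be the analogues of $h$ and $F_S$ for $\sigma'$. Given $(S,Y_S,\sigma_S,\sigma'_S)$, the variables $f$ and $f'$ are independent with means $h$ and $h'$. The law of total covariance thus gives $\langle f,f'\rangle=\langle h,h'\rangle$. By the maximality of $J$, Lemma~\ref{lem:reveal} applies. Using also \eqref{eq:lin} and \eqref{eq:three}, we get
\[
\|h\|^2\leq(t+2t^2)J,\qquad \|F_S\|^2=(t-t^2)J+t^2\Var_IF_R\leq(t+2t^2)J,\qquad \E[hF_S]=\E[fF_S]=tJ .
\]
The terms of order $t$ cancel in $\|h-F_S\|^2$, which is therefore at most $4t^2J$. Since $\|h\|^2,\|F_S\|^2\leq2tJ$, and the same bounds hold in the second copy,
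\begin{equation}\label{eq:error}
\langle f,f'\rangle=\langle F_S,F'_S\rangle+\langle h-F_S,h'\rangle+\langle F_S,h'-F'_S\rangle\geq\langle F_S,F'_S\rangle-6t^{3/2}J .
\end{equation}

\emph{The covariance of the sums.} At each node of $S$, the two spins are either equal or revealed. Hence $F_S-F'_S$ is determined by $(S,Y_S)$, and
\[
\langle F_S,F'_S\rangle=\langle F_S,F_S\rangle=\E\Var_{\tilde I}\Bigl(\sum_{v\in M}f_v(\sigma_v)\Bigr).
\]
In $\tilde I$, condition on all spins outside $M\cup N(M)$. This can only decrease the expected variance. The nodes of $M$ have pairwise distance at least $4$, so their spins become independent. Moreover, a neighbor of $v\in M$ is pinned only if it was already pinned in $I$. By Lemma~\ref{lem:energy}, every spin that $v$ can take in $I$ now has probability at least $p$. The conditional variance of $f_v(\sigma_v)$ is thus at least $p\Var_If_v(\sigma_v)$. By Cauchy--Schwarz,
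\[
\Pr[v\in M]=t\beta\sum_{a\colon\lambda_v(a)>0}\frac{\mu_I(\sigma_v=a)^2}{\lambda_v(a)}\geq t\beta .
\]
We conclude that $\langle F_S,F'_S\rangle\geq t\beta pJ$. As $6\sqrt t=\beta p/2$, inequality \eqref{eq:error} proves the lemma with $c_2=t\beta p/2$.
\end{proof}

\subsection{Bounding the Decay along a Wire}\label{sec:decay}

We start from a wire of length $D$ and constant strength, and then square its quality repeatedly. Let $c=\min\{c_1c_2,1/4\}$.

\begin{lemma}\label{lem:seed}
There is a wire of length $D$ and strength at least $p/4$.
\end{lemma}
\begin{proof}
Take an instance $I$ and a terminal $U$ with $\kappa_I(U)>2$. There are centered functions $\varphi_v=\varphi_v(\sigma_v)$, $v\in U$, which vanish on impossible spins and satisfy $\sum_v\Var\varphi_v=1$ and $\sum_{u\neq v}\Cov(\varphi_u,\varphi_v)>1$. Here the last sum is over ordered pairs. In a uniformly random partition of $U$ into $L$ and $R$, each such pair lies in $L\times R$ with probability $1/4$. So some partition has $\Cov(\sum_{u\in L}\varphi_u,\sum_{v\in R}\varphi_v)\geq1/4$. By Lemma~\ref{lem:energy}, $\sum_v\|\varphi_v\|_\infty^2\leq1/p$, so both sums become signals when multiplied by $\sqrt p$. Finally, $\dist(L,R)\geq D$ because $U$ is sparse.
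\end{proof}

\begin{lemma}\label{lem:double}
If there is a wire with $n$ nodes, length $\ell$, and quality $Q>3$, then there is a wire with at most $2(n+\Delta m)$ nodes, length at most $2\ell$, and quality at least $cQ^2$.
\end{lemma}
\begin{proof}
Let $(I,L,R,\ell)$ be the wire, and let $f$ be a signal on $L$ that attains its strength. Among the finitely many wires $(I_1,L,R_1,\ell_1)$ in which $I_1$ is a conditioning of $I$ and $\ell_1\leq\ell$, choose one that maximizes
\[
J_{I_1}(f,R_1)\,\rho^{2\ell_1}.
\]
Write $J=J_{I_1}(f,R_1)$. The original wire is a candidate, so \eqref{eq:cs} gives $J\rho^{2\ell_1}\geq Q^2>9$. By \eqref{eq:bessel} and \eqref{eq:three}, $J\leq9$. Hence $\ell_1\geq1$, and in particular $f$ does not depend on the spins in $R_1$.

By Lemma~\ref{lem:sparse}, $N(R_1)$ is a union of at most $4\Delta^3$ terminals, each at distance at least $\ell_1-1$ from $L$. Each of them, together with any conditioning $I'$ of $I_1$, is a candidate of length $\ell_1-1$. By maximality,
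\[
J_{I'}(f,N(R_1))\leq4\Delta^3\rho^2J\leq16\Delta^3J .
\]
So Lemma~\ref{lem:split} applies. It gives an instance $\hat I$ with at most $n+\Delta m$ nodes and a set $\hat R$ of leaves with $J_{\hat I}(f,\hat R)\geq c_1J$. Distances have not decreased, and $\hat R$ has at most one leaf per node of $R_1$. Thus $L$ and $\hat R$ are terminals at distance at least $\ell_1$.

Lemma~\ref{lem:mirror} now gives an instance $\tilde I$ with at most $2(n+\Delta m)$ nodes and $\Cov_{\tilde I}(f,f')\geq cJ$. The two copies $L$ and $L'$ are terminals of $\tilde I$. Every path between them passes through $\hat R$, so their distance is at least $2\ell_1$. The wire $(\tilde I,L,L',2\ell_1)$ has quality at least $cJ\rho^{2\ell_1}\geq cQ^2$.
\end{proof}

\paragraph{Wrap-Up}
Given $\eta>0$, let $\rho=\min\{2,e^{\eta/2}\}$. Choose $D\geq\max\{4,g\}$ with $cp\rho^{D/2}\geq4$, which is possible because $c$ does not depend on $D$. Let $d_j=2^{j-1}D$. The wire of Lemma~\ref{lem:seed} has some number $n_0$ of nodes and a quality $Q_0$ with $cQ_0\geq\rho^{d_0}$. By induction, Lemma~\ref{lem:double} gives for every $j\geq0$ a wire whose size, length, and quality satisfy
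\[
n_j+2\Delta m\leq2^j(n_0+2\Delta m),\qquad\ell_j\leq2d_j,\qquad cQ_j\geq\rho^{d_j}.
\]
The lemma applies at each step because $Q_j\geq1/c\geq4$. The strength $x_j$ of this wire satisfies $x_j\rho^{\ell_j}\geq4\rho^{d_j}$. Since $x_j\leq3$ and $\ell_j\leq2d_j$, it follows that
\[
\ell_j\geq d_j\qquad\text{and}\qquad x_j\geq\rho^{-d_j}.
\]
Each signal is a linear combination of at most $mq$ indicators $\mathbf 1[\sigma_v=a]$, with coefficients in $[-1,1]$. So some node of one terminal and some node of the other have correlation at least $x_j/(mq)^2$.

Given $d\geq1$, take the smallest $j$ with $d_j\geq d$, so that $d_j\leq2d+D$. This instance has $O(d)$ nodes, and two of them have distance at least $d$ and correlation at least $\rho^{-D}(mq)^{-2}e^{-\eta d}$. As $D$, $m$, and $n_0$ do not depend on $d$, Theorem~\ref{thm:long} follows. \qed

\section{Universality of Local Glauber Dynamics}

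It remains to deduce Theorem~\ref{thm:main}. Section~\ref{sec:chain} describes the chain for a general spin system. Section~\ref{sec:mix} bounds its mixing time under spectral independence, and Section~\ref{sec:lower} converts correlations into round lower bounds.

\subsection{Description of the Dynamics}\label{sec:chain}

\paragraph{Update Rule}
We combine the marking step of \cite{FG18,FHY18} with the edge filter of \cite{FSY17}. Let $X$ be the current configuration. Each free node is marked independently with probability $\gamma$, and each marked node $v$ draws a proposal $c_v\sim\lambda_v$. An edge $uv$ with a marked endpoint \emph{passes}, independently of the other edges, with probability
\[
r_{uv}=\begin{cases}A_{uv}(X_u,c_v)&\text{if only $v$ is marked,}\\ A_{uv}(X_u,c_v)\,A_{uv}(c_u,X_v)\,A_{uv}(c_u,c_v)&\text{if both are marked.}\end{cases}
\]
A marked node adopts its proposal if all its edges pass. For proper colorings, this is the chain of \cite{FG18}. One step takes two rounds with constant-size messages: neighbors first exchange spins and proposals, and then the outcomes of coins that succeed with probability $\sqrt{r_{uv}}$.

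\paragraph{Stationary Distribution}
Fix the set of marked nodes, and let $X\sim\mu_I$. Consider the joint probability of $X$, the proposals, and the set of passing edges. It does not change if we exchange $X_v$ and $c_v$ at all adopting nodes. Indeed, the factors $\lambda_v(X_v)\lambda_v(c_v)$ are symmetric, so are the factors $A_{uv}(X_u,X_v)\,r_{uv}$ of the passing edges, and no other edge touches an adopting node. The exchange is an involution that reverses the transition. So, for every fixed set of marked nodes, the step is reversible with respect to $\mu_I$.

\subsection{Bounding the Mixing Time}\label{sec:mix}

\begin{lemma}\label{lem:upper}
In Theorem~\ref{thm:main}, statement (c) implies (d) and (e). The bound in (e) holds for every initial extension of $\tau$, valid or not.
\end{lemma}
\begin{proof}
We first check that the support of every instance is connected. To move from $\sigma$ to $\sigma^*$, process the free nodes in any order. Before giving $v$ the spin $\sigma^*_v$, give each unprocessed free neighbor in turn a spin that is compatible both with its current neighbors and with $\sigma^*_v$. Such a spin exists by permissiveness. Together with Lemma~\ref{lem:energy} and (c), this shows that Lemma~\ref{lem:block} applies to all instances, with one constant $C$. Also, every point mass on the support has relative entropy at most $(\Delta+1)n\log(1/\beta)$. Taking $B$ to be a uniformly random node and using Pinsker's inequality gives (d).

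For (e), call a marked node \emph{lonely} if it has no marked neighbor. A lonely node $v$ adopts its proposal with probability $W_v=\sum_a\lambda_v(a)\prod_{u\in N(v)}A_{uv}(X_u,a)\geq p$. If it does, its new spin is distributed as under $H_{\{v\}}$. Since $H_{\{v\}}^2=H_{\{v\}}$, this update is the same as applying $H_{\{v\}}$ with probability $p$, and then once more with probability $(W_v-p)/(1-p)$. The second stage preserves $\mu_I$, because $W_v$ does not depend on $X_v$. The update of the other marked nodes does not involve the lonely ones, and it preserves $\mu_I$ by Section~\ref{sec:chain}.

Given the marks, one step therefore consists of $H_B$, for a $p$-random subset $B$ of the lonely nodes, followed by a transition that preserves $\mu_I$. The set $B$ is independent of $X$ and contains each free node with probability at least $\delta=p\gamma(1-\gamma)^\Delta$. By convexity, the data processing inequality, and Lemma~\ref{lem:block}, each step multiplies the relative entropy by at most $1-\delta/C$. This gives (e).

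Finally, consider an invalid start. The weight of an edge changes only if the edge passes, and its new weight is then a factor of $r_{uv}>0$. So once a node has adopted a proposal, its own weight and those of its edges stay positive. In every step, each free node adopts with probability at least $\delta$. After $O(\log\frac n\eps)$ steps, the configuration is thus valid with probability at least $1-\eps/2$, and the previous bound applies from there.
\end{proof}

\subsection{Bounding the Number of Rounds from Below}\label{sec:lower}

As in \cite{FSY17}, many independent copies amplify a small correlation into a large sampling error.

\begin{lemma}\label{lem:lower}
For every $\eps<1$ there is a $C_\eps$ with the following property. Suppose that an instance $I$ with $n_0$ nodes has two nodes $u,v$ at distance at least $d$ with $\cor_I(u,v)\geq\theta>0$. Then, for every $n\geq C_\eps n_0/\theta^2$, sampling from all $n$-node instances within distance $\eps$ takes at least $d$ rounds.
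\end{lemma}
\begin{proof}
There are spins $a,b$ such that $y_0=\mu_I(\sigma_u=a)$ and $y_1=\mu_I(\sigma_u=a\mid\sigma_v=b)$ differ by at least $\theta$. Fix an integer $k>2/(1-\eps)$. Take $k$ groups of $\lceil k^2/\theta^2\rceil$ disjoint copies of $I$, and add isolated nodes to reach $n$ nodes. This is possible for $C_\eps=2k^3$. Let $I_i$ be the instance in which the copies of $v$ in group $i$ are additionally pinned to $b$.

In each group, consider the fraction of copies of $u$ that have spin $a$. Let $\mathcal E_i$ be the event that this fraction differs by less than $\theta/2$ from $y_1$ in group $i$, and by less than $\theta/2$ from $y_0$ in every other group. These $k$ events are disjoint. By Chebyshev's inequality and a union bound, $\mu_{I_i}(\mathcal E_i)\geq1-1/k$.

If an algorithm uses fewer than $d$ rounds, its outputs at the copies of $u$ have the same joint distribution on all $I_i$. Some $\mathcal E_i$ has probability at most $1/k$ under this distribution. The error on that $I_i$ is at least $1-2/k>\eps$.
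\end{proof}

\paragraph{Wrap-Up}
We now prove Theorem~\ref{thm:main}. Assume (a). If two nodes of an $n_0$-node instance have distance $d$ and correlation $\theta>0$, then Lemma~\ref{lem:lower} gives $d=O(\log(2n_0/\theta^2))$. Solving for $\theta$ yields (b). If (b) holds with rate $\eta$ and (c) fails, then Theorem~\ref{thm:long} with rate $\eta/2$ gives a contradiction for large $d$. So (b) implies (c). By Lemma~\ref{lem:upper}, (c) implies (d) and (e).

Statement (e) implies (a): start the chain from arbitrary spins, and recall that the last paragraph of the proof of Lemma~\ref{lem:upper} does not use (c). For the implication from (d) to (c), we follow \cite{AJK24}. The relaxation time satisfies $(\tau_{\rm rel}-1)\log\frac1{2\eps}\leq\tau_{\rm mix}(\eps)$ \cite[Theorem 12.5]{LP17}, so letting $\eps\to0$ gives $\tau_{\rm rel}=O(n)$. The Poincar\'e inequality then yields
\[
\Var\Bigl(\sum_v\varphi_v(\sigma_v)\Bigr)\leq\frac{\tau_{\rm rel}}n\sum_v\E\Var\bigl(\varphi_v(\sigma_v)\mid\sigma_{V\setminus\{v\}}\bigr)\leq O(1)\sum_v\Var\varphi_v(\sigma_v).
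\]
Hence all five statements are equivalent.

Suppose that they fail, and fix $\eps<1$ and $\eta>0$. For large $n$, apply Theorem~\ref{thm:long} with $d=\lfloor\ln n/(4\eta)\rfloor$. The resulting instance has $C_\eps n_0/\theta^2=O(\sqrt n\log n)\leq n$. By Lemma~\ref{lem:lower}, sampling takes at least $d$ rounds for all large $n$. Since $\eta$ was arbitrary, the round complexity is $\omega(\log n)$. \qed

\begin{remark}
Apart from trivial systems, $O(\log n)$ rounds cannot be improved. Suppose that $P=\diag(\lambda)^{1/2}A\diag(\lambda')^{1/2}$ has rank at least $2$ for some $A\in\mathcal A$ and $\lambda,\lambda'\in\Lambda$. Take a path with $2k$ edges labeled $A$, whose node labels alternate between $\lambda$ and $\lambda'$. The joint distribution of its endpoints is $\diag(\lambda)^{1/2}(PP^\top)^k\diag(\lambda)^{1/2}/Z$, with $Z\leq1$. This matrix has second singular value $e^{-O(k)}$, whereas the product of its marginals has rank one. So the endpoints have correlation $e^{-O(k)}$, and Lemma~\ref{lem:lower} gives $\Omega(\log n)$ rounds. If no such $P$ exists, all Gibbs distributions of the system are product distributions.
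\end{remark}

\end{document}
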